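# Nash Social Welfare for Kernelized Bandits: Minimax Trajectory-wise Regret With and Without a Positivity Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

Trajectory-wise Nash regret, introduced by Ghosh (2026), compares the best mean reward with the geometric mean of the mean rewards along a sample path. With finitely many arms, it has the rate of ordinary regret if all means exceed a floor $\mu_{\min}>0$, and such a floor is necessary. Kernelized bandits were left open. We determine their minimax trajectory-wise regret, for Nash welfare and for the more inequality-averse power means with exponent $p<0$.

For analytic kernels, Nash welfare needs no floor: its regret is $\widetilde\Theta(T^{-1/2})$, and the upper bound also holds with high probability. Nash welfare is the last power mean with this property. For $p<0$, polynomial rates are impossible, and the squared exponential kernel has minimax regret
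$$\exp\Big(-(1+o(1))\sqrt{\log T\,\log\log T/|p|}\Big).$$
Matérn kernels do need a floor. We find their rate for every floor and every $p\le 0$. For Nash welfare it is $\widetilde\Theta\big(T^{-\nu/(2\nu+d)}+\min\{1,\log(1/\mu_{\min})/T\}^{\nu/(\nu+d)}\big)$.

One two-phase algorithm attains all these rates. Its analysis reduces the price of trajectory-wise fairness to the cost of trying an action blindly, which we evaluate through sublevel set estimates.

## 1 Introduction

Consider a learner that chooses actions $x_1,\dots,x_T$ for $T$ individuals, where action $x$ has unknown mean reward $f(x)\ge0$. Barman et al. (2023) proposed to evaluate the learner by Nash social welfare, the geometric mean of the individuals' utilities. Their *ensemble* regret takes the utility in round $t$ to be $\mathbb E f(x_t)$. Ghosh (2026) pointed out that a population lives through only one run of the algorithm, and studied
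$$\widehat{\mathrm{NR}}_T=f^\star-\Big(\prod_{t=1}^T f(x_t)\Big)^{1/T},\qquad \widetilde{\mathrm{NR}}_T=\mathbb E\,\widehat{\mathrm{NR}}_T,\qquad f^\star=\max_x f(x).$$

That paper draws two conclusions for finitely many arms. First, a positivity floor is unavoidable, since one pull of a zero-mean arm annihilates the product. Second, given a floor, the stronger metric has the same rate as ordinary regret. It closes by asking about structured bandits, including kernelized ones.

Neither conclusion carries over in general. On a continuum, a learner that randomizes can miss the zeros of $f$ without knowing where they are. Whether this is enough depends on how flat $f$ can be near its zeros, and on how heavily the welfare function penalizes small values. The resulting rates range from $T^{-1/2}$ to a constant, even among kernels whose ordinary and ensemble regrets are all $\widetilde O(T^{-1/2})$.

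### 1.1 Summary of Contributions

Table 1 lists the rates without a floor.

| Kernel | Nash welfare ($p=0$) | Power mean ($p<0$) |
|---|---|---|
| Band-limited | $\widetilde\Theta(T^{-1/2})$ | $\exp(-(1+o(1))\sqrt{2U\log U})$ |
| Squared exponential | $\widetilde\Theta(T^{-1/2})$ | $\exp(-(1+o(1))\sqrt{U\log U})$ |
| Rational quadratic | $\widetilde\Theta(T^{-1/2})$ | $\exp(-\Theta(\sqrt U))$ |
| Matérn | $\Theta(1)$ | $\Theta(1)$ |

*Table 1: Minimax trajectory-wise expected regret on $[0,1]^d$ when means may vanish. Here $U=(\log T)/|p|$.*

- *A general principle.* We bound trajectory-wise regret by ordinary regret plus a multiple of a one-action quantity $J_T$. For classes with a transitive symmetry, every algorithm pays $J_T$ (Theorem 5.1).
- *Nash regret without a floor.* We give upper and lower bounds in terms of the kernel's spectrum (Theorem 5.2). For analytic kernels, our algorithm preserves the leading constant of the ordinary bandit algorithm that it calls (Theorem 5.4).
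- *Nash welfare is the critical power mean.* For every $p<0$ and every kernel we consider, regret decays more slowly than any power of $T$. We obtain the sharp constant in the exponent for squared exponential and band-limited kernels (Theorem 5.5).
- *The value of a floor.* For Matérn kernels we determine the joint dependence on $T$, $\mu_{\min}$ and $p$ in the rate, up to logarithmic factors (Theorem 5.6).

### 1.2 Technical Novelty

- *Exploring with few distinct actions.* Each new action risks landing near a zero. We therefore draw a small random set that determines $f$ uniformly, and repeat its points. The number of repetitions scales as $1/f^\star$, which cancels against the welfare at stake.
- *Replacing the floor by an integral.* We bound $\int\log(1/f)$ using only $f^\star$ and the spectrum. A convolution construction gives a lower bound of the same form.
- *Trading height for flatness.* For $p<0$, hard instances hide a zero of high order at a random location. A higher order widens the dangerous region but forces $f^\star$ down. Jensen's formula shows that no instance achieves a substantially better trade-off.

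### 1.3 Motivating Applications

*Dose selection.* Doses are continuous, and a dose may be entirely ineffective. Our results identify the smoothness models under which the welfare of a single trial can still be protected.

*Multiplicative growth.* When per-round factors multiply, as in the portfolio and population examples of Ghosh (2026), a zero means ruin. A guarantee without a floor allows ruinous actions to exist at unknown locations.

## 2 Other Related Work

*Ensemble welfare regret.* Krishna et al. (2025) and Sarkar et al. (2025) extend ensemble Nash regret to power means. Sarkar, Dutta and Ray Chowdhury (2026) show that with finitely many arms, negative $p$ can change the dependence on the number of arms but leaves the $T^{-1/2}$ rate intact. Sawarni et al. (2023) and Sarkar, Pandey and Ray Chowdhury (2026) treat linear bandits. Ensemble upper bounds do not imply trajectory-wise ones.

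*Kernelized bandits.* Valko et al. (2013) and Li and Scarlett (2022) give near-optimal algorithms for ordinary regret. Lower bounds appear in Scarlett et al. (2017) and Ma and Scarlett (2026). Lenient regret (Cai et al., 2021) counts poor actions but gives each a bounded cost. Safe optimization (Sui et al., 2015) starts from a known safe action, whereas our learner has none. Losalka and Scarlett (2022) note that compactly supported Matérn functions obstruct safe exploration.

*Small values of smooth functions.* Beurling (1989) characterized the approximation classes in which a nonzero function cannot vanish on a set of positive measure. Nazarov et al. (2004) and Borichev et al. (2004) prove quantitative estimates for quasi-analytic classes. Our Lemma B.3 adapts the spreading argument of the latter paper, whose authors credit it to Nadirashvili.

## 3 Problem Formulation

Let $\mathcal X$ be a compact metric space with a probability measure $\mathrm{vol}$, and let $\mathcal F$ be a compact class of continuous functions $\mathcal X\to[0,1]$. Pulling $x$ returns an independent reward in $[0,1]$ with mean $f(x)$, for an unknown $f\in\mathcal F$. The horizon $T\ge2$ is known. All our lower bounds use Bernoulli rewards.

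Fix $p=-q\le0$. Let $W_p=(\frac1T\sum_t f(x_t)^p)^{1/p}$, where $W_0$ is the geometric mean and $W_p=0$ if some $f(x_t)=0$. Define
$$\widehat{\mathrm{NR}}_{T,p}=f^\star-W_p,\qquad \widetilde{\mathrm{NR}}_{T,p}=\mathbb E\,\widehat{\mathrm{NR}}_{T,p},\qquad \mathfrak R_{T,p}=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\widetilde{\mathrm{NR}}_{T,p}.$$
The instance $f\equiv0$ has no regret and is ignored below.

**The cost of a blind action.** Put $\ell(y)=\int_y^1u^{-1-q}\,du$ and $\ell_f(x)=\ell(f(x)/f^\star)\in[0,\infty]$. For Nash welfare, $\ell_f=\log(f^\star/f)$. Define
$$\phi_f(x)=\min\Big\{f^\star,\frac{\ell_f(x)}T\Big\},\qquad J_T(f)=\int\phi_f\,d\mathrm{vol},\qquad J_T=\sup_{f\in\mathcal F}J_T(f).$$
Roughly, $\phi_f(x)$ is the welfare lost by pulling $x$ for $1/f^\star$ rounds. A Bernoulli learner may have to wait this long before it sees any nonzero reward.

**Designs.** An *$\varepsilon$-design* is a random tuple $Z$ of fixed size whose entries each have law $\mathrm{vol}$, and which always satisfies
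$$\|f-g\|_\infty\le2\max_{x\in Z}|f(x)-g(x)|+\varepsilon\qquad\text{for all }f,g\in\mathcal F\cup\{0\}.\tag{1}$$
Let $N(\varepsilon)$ be the least size of such a design.

**Kernel classes.** In the kernelized problem, $\mathcal X=[0,1]^d$ carries Lebesgue measure, and
$$k(x,x')=\int_{\mathbb R^d}e^{i\xi\cdot(x-x')}S(|\xi|)\,d\xi,\qquad k(x,x)=1.$$

**Assumption 3.1.** The spectral density $S$ is nonincreasing, and $S(r)=O(r^{-d-\alpha})$ as $r\to\infty$ for some $\alpha>0$.

The associated Hilbert space $\mathcal H$ consists of the real functions $f(x)=\int e^{i\xi\cdot x}F(\xi)\,d\xi$ with $\|f\|^2=\int|F|^2/S<\infty$. We take
$$\mathcal F=\{f|_{\mathcal X}:\ \|f\|\le1,\ f\ge\mu_{\min}\text{ on }\mathcal X\}.$$
**Except in Theorem 5.6, $\mu_{\min}=0$.** For $s\ge1$, define the bandwidths
$$R(s)=\min\Big\{r:\int_{|\xi|>r}S(|\xi|)\,d\xi\le e^{-2s}\Big\},\qquad B(s)=\max\{s,R(s)\}.$$
The four kernels of Table 1 have $R(s)\asymp1$, $\sqrt s$, $s$ and $e^{s/\nu}$ respectively, where $\nu$ is the Matérn smoothness. Call a kernel *analytic* if $R(s)=O(s)$, and *doubling* if $B(2s)\le C_0B(s)$ for all $s\ge 1$ and some $C_0$. Analytic kernels are doubling.

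**Notation.** Positive constants $c,C$ may change from line to line. They depend only on $p$, $d$ and the kernel, or on $p$ and the class in Theorem 5.1. We write $\widetilde O(y)$ for a quantity at most $Cy\log^C(2+1/y)$, and $\widetilde\Theta(y)$ if it is also at least $cy$. Thus hidden logarithms are logarithms of the rate itself.

## 4 Algorithm

Our algorithm, Randomized Round Robin (RRR), calls an ordinary bandit algorithm $\mathcal B$ that can be run on any nonempty compact set $G\subseteq\mathcal X$. Let $A_T$ bound the expected average regret of $\mathcal B$ over $T$ rounds, relative to $\max_Gf$, for all $G$ and all instances.

> **Algorithm 1: Randomized Round Robin (RRR)**
>
> **Input:** $\eta\in(0,1/22]$, $\delta\in(0,1)$ and $\mathcal B$. Play ends after $T$ pulls.
>
> **Phase 1.** For $i=0,1,2,\dots$:
> 1. Set $u_i=2^{-i}$, $n_i=N(\eta u_i)$, $L_i=\log(2^{i+2}n_i/\delta)$ and $r_i=\lceil11L_i/(\eta^2u_i)\rceil$.
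> 2. Draw a fresh $\eta u_i$-design $Z_i$ of size $n_i$. Pull each entry $x$ exactly $r_i$ times and record its empirical mean $\widehat\mu_i(x)$.
> 3. If $\max_{x\in Z_i}\widehat\mu_i(x)\ge u_i$, go to Phase 2.
>
> **Phase 2.** Call $g\in\mathcal F$ *consistent* if $|g-\widehat\mu_i|\le\eta u_i$ on $Z_i$. Let $G$ be the set of points that maximize some consistent function, or $G=\mathcal X$ if there is none. Run $\mathcal B$ on $G$ with horizon $T$.

**Phase 1: exploration.** The algorithm halves its guess of $f^\star$ until the rewards confirm it. Exploring until a reward threshold is reached follows Barman et al. (2023) and Ghosh (2026).

**Phase 2: ordinary learning.** With high probability, every action in the compact set $G$ is within a factor $1-11\eta$ of optimal, so welfare is nearly linear there. We write $\tau$ for the length of Phase 1 and
$$\mathrm{Reg}=\frac1T\sum_{t>\tau}\Big(\max_Gf-f(x_t)\Big),\qquad\text{so that }\mathbb E\,\mathrm{Reg}\le A_T.$$

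## 5 Main Results

The first theorem applies to general classes. The others concern kernels satisfying Assumption 3.1. All proofs are in the appendices.

**Theorem 5.1 (The price of trajectory-wise fairness).** Let $p\le0$.

(a) If $N(\varepsilon)\le C\log^C(2/\varepsilon)$ for $\varepsilon\le1$, then $\mathfrak R_{T,p}\le CA_T+\widetilde O(J_T)$.

(b) If a compact group acts continuously and transitively on $\mathcal X$, preserving $\mathrm{vol}$ and $\mathcal F$, then $\mathfrak R_{T,p}\ge cJ_T-1/T$.

*Remark.* When both parts apply, the minimax regret equals $J_T$ up to logarithmic factors and the ordinary regret term. The definition of $J_T$ involves no algorithm and no feedback.

To state the next result, define for $a\ge1$ and $\kappa>0$
$$D_\kappa(a)=\sup\Big\{D\ge a:\int_a^D\frac{ds}{B(s)}\le\kappa\Big\},\qquad \Gamma_T(\kappa)=\frac1{\sqrt T}+\sup_{a\ge1}\min\Big\{e^{-a},\frac{D_\kappa(a)}T\Big\}.$$
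The quantity $D_\kappa(a)$ may be infinite. It measures how far $\log f$ can fall on a large part of the domain when $f^\star=e^{-a}$.

**Theorem 5.2 (Trajectory-wise expected Nash regret).** For every doubling kernel there are constants $\kappa_1,\kappa_2>0$ such that
$$c\,\Gamma_T(\kappa_1)\le\mathfrak R_{T,0}\le\widetilde O(\Gamma_T(\kappa_2)).$$

**Corollary 5.3.** For a doubling kernel:

(a) If $\int_{\log r}^rds/B(s)\to\infty$ as $r\to\infty$, then $\mathfrak R_{T,0}=\widetilde\Theta(T^{-1/2})$. This covers all analytic kernels, and also $B(s)=O(s\log s)$.

(b) If $\int_{\log r}^rds/B(s)\to0$, then $\mathfrak R_{T,0}\ge c/\log T$.

(c) If $\int_1^\infty ds/B(s)=\infty$, then $\mathfrak R_{T,0}\to0$. Otherwise $\mathfrak R_{T,0}\ge c$ for all $T$.

**Theorem 5.4 (High probability Nash regret).** For an analytic kernel and any $\mathcal B$, with probability at least $1-2\delta$, RRR satisfies
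$$\widehat{\mathrm{NR}}_{T,0}\le(1+22\eta)\,\mathrm{Reg}+\frac{C\log^C(T/(\eta\delta))}{\eta^2T}.$$
With $\eta=1/22$ and the algorithm $\mathcal B$ of Lemma B.2, $\widehat{\mathrm{NR}}_{T,0}\le C\log^C(T/\delta)/\sqrt T$ with probability at least $1-3\delta$.

*Remark (Leading constant).* Taking $\eta=1/\log T$ for large $T$ preserves the leading term of any guarantee that $\mathcal B$ has uniformly over $G$.

**Theorem 5.5 (Beyond Nash welfare).** Fix $p<0$, put $U=(\log T)/|p|$, and let $T\to\infty$.

(a) Every kernel has $\mathfrak R_{T,p}\ge\exp(-(1+o(1))\sqrt{2U\log U})$.

(b) If $R(s)\asymp s^{1-\vartheta}$ with $0<\vartheta\le1$, then $\mathfrak R_{T,p}=\exp(-(1+o(1))\sqrt{2\vartheta U\log U})$.

(c) If $R(s)\asymp s$, then $\mathfrak R_{T,p}=\exp(-\Theta(\sqrt U))$.

*Remark.* The constant in (b) depends on neither the dimension nor the length scale. Since regret is at most one, (a) also excludes a polynomial rate that holds with probability $1-T^{-c}$.

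**Theorem 5.6 (Matérn kernels with a floor).** For the Matérn-$\nu$ kernel there is $c_0>0$ with the following property. Fix $p\le0$ and put $\beta=\max\{0,d/\nu-|p|\}$. Uniformly over $0\le\mu_{\min}\le c_0$,
$$\mathfrak R_{T,p}=\widetilde\Theta\Big(T^{-\frac\nu{2\nu+d}}+\min\Big\{1,\frac{\ell(\mu_{\min})}T\Big\}^{\frac1{1+\beta}}\Big).$$

*Remark (Dependence on $\mu_{\min}$).* For Nash welfare, the ordinary rate survives down to $\mu_{\min}=\exp(-T^{\nu/(2\nu+d)})$. Below that level the floor determines the rate.

**Proposition 5.7 (Separation from ensemble regret).** For every doubling kernel and $p\le0$, RRR can be tuned so that the $p$-mean of $(\mathbb Ef(x_t))_{t\le T}$ is at least $f^\star-\widetilde O(T^{-1/2})$.

For example, the spectral density $S(r)\propto e^{-\sqrt r}$ has $B(s)\asymp s^2$. Its rewards are infinitely differentiable and its ensemble Nash regret is $\widetilde O(T^{-1/2})$, yet its trajectory-wise Nash regret is $\Theta(1)$.

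## 6 Proof Sketch

*Step 1: Reduce to an additive loss.* On each path, regret is within a constant factor of $f^\star\min\{1,\frac1T\sum_t\ell_f(x_t)\}$. This extends the log-regret reduction of Ghosh (2026). Keeping the minimum with $1$ lets us bound failure events without a floor.

*Step 2: Charge each design point once.* Each point is pulled about $1/f^\star$ times, so it costs about $\phi_f(x)$. Conversely, with constant probability, any algorithm plays its first $1/(2f^\star)$ rounds blindly.

*Step 3: Spread smallness.* If $f\le e^{-s}$ on a long enough interval, then $f\le e^{-s/2}$ on an interval that is longer by order $s/B(s)$. Iterating covers a distance of order $\int ds/B(s)$. The process must stop before it reaches the maximizer, which limits the initial value of $s$.

*Step 4: Balance for $p<0$.* A zero of order $m$ costs a factor of about $m^{-\vartheta m}$ in height. A blind pull lands dangerously close to it with probability about $e^{-U/m}$. Optimizing over $m$ gives Theorem 5.5.

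## 7 Conclusion and Open Problems

For analytic kernels, trajectory-wise Nash welfare is attainable at the ordinary rate even when rewards vanish. This fails for Matérn kernels and for every more inequality-averse power mean.

Several questions remain. The two constants in Theorem 5.2 differ, so the rate is not determined for kernels between cases (a) and (b) of Corollary 5.3. We have not optimized logarithmic factors, the dependence on $d$, or computation. The optimal dependence on the floor for high-dimensional linear bandits is also not addressed here.

## A Proofs for General Classes

### A.1 Setup

Let $\bar\ell=\frac1T\sum_t\ell_f(x_t)$. Then $W_p=f^\star(1+q\bar\ell)^{-1/q}$, read as $f^\star e^{-\bar\ell}$ when $q=0$. As a function of $\bar\ell$, the quantity $1-W_p/f^\star$ is increasing, concave and at most one. It vanishes at zero with slope one. Hence, for a constant $c_p\in(0,1)$,
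$$c_pf^\star\min\{1,\bar\ell\}\le\widehat{\mathrm{NR}}_{T,p}\le f^\star\min\{1,\bar\ell\}.\tag{2}$$
The definition of $\ell$ also gives
$$\ell(y)\le(1-y)\,y^{-1-q}\qquad(0<y\le1).\tag{3}$$

### A.2 The Good Event

Draw all designs and their rewards in advance, including those of stages that are never reached. Let $i^\star$ be the largest $i$ with $f^\star\le5u_i$. Let $E$ be the event that $|\widehat\mu_i-f|\le\eta u_i$ on $Z_i$ for every $i\le i^\star$.

**Lemma A.1.** We have $\Pr[E]\ge1-\delta$. On $E$, Phase 1 does not continue past stage $i^\star$. If Phase 2 starts, then $\max_Gf=f^\star$ and $f\ge(1-11\eta)f^\star$ on $G$.

*Proof.* For $i\le i^\star$, every reward has variance at most $f^\star\le5u_i$. By Bernstein's inequality, each estimate fails with probability at most $2\exp(-r_i\eta^2u_i/11)\le2e^{-L_i}$. These probabilities sum to at most $\delta\sum_i2^{-i-1}=\delta$.

Now assume $E$. For $u=u_{i^\star}$ we have $f^\star>5u/2$. Applying (1) with $g=0$ gives
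$$\max_{Z_{i^\star}}\widehat\mu_{i^\star}\ge\frac{f^\star-\eta u}2-\eta u\ge u,$$
so the stopping rule holds at stage $i^\star$.

Suppose the algorithm stops at stage $i\le i^\star$. Then $f^\star\ge(1-\eta)u_i$. The function $f$ is consistent, so $G$ contains its maximizers. By (1), every consistent $g$ has $\|f-g\|_\infty\le5\eta u_i$. At a maximizer of $g$ we therefore have $f\ge f^\star-10\eta u_i\ge(1-11\eta)f^\star$. ∎

### A.3 Analysis of the Two Phases

**Lemma A.2.** Put $M=\log_2(10/f^\star)\,N(\eta f^\star/5)$ and $L=\log(20M/(f^\star\delta))$. On $E$,
$$\widehat{\mathrm{NR}}_{T,p}\le(1-11\eta)^{-1-q}\,\mathrm{Reg}+\frac{60L}{\eta^2}\sum_{i\le i^\star}\sum_{x\in Z_i}\phi_f(x).\tag{4}$$
The double sum has at most $M$ terms. For $\eta=1/22$,
$$\widetilde{\mathrm{NR}}_{T,p}\le CA_T+CML\,J_T(f)+\delta.\tag{5}$$

*Proof.* For $i\le i^\star$ we have $2^i\le5/f^\star$. This bounds the number of terms by $M$, and gives $L_i\le L$ and $f^\star r_i\le60L/\eta^2$.

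Apply (2) and the subadditivity of $y\mapsto\min\{1,y\}$. An entry $x$ of $Z_i$ contributes at most
$$\min\{f^\star,f^\star r_i\ell_f(x)/T\}\le60L\eta^{-2}\phi_f(x).$$
By (3) and Lemma A.1, Phase 2 contributes at most $(1-11\eta)^{-1-q}\mathrm{Reg}$. This proves (4). For (5), take expectations and bound the regret by one off $E$. ∎

### A.4 A Lower Bound from Blind Play

**Lemma A.3.** Let $f$ be a random member of $\mathcal F$ whose maximum $f^\star=\varepsilon$ is deterministic. Then
$$\mathfrak R_{T,p}\ge\frac{c_p}4\inf_x\mathbb E\,\phi_f(x)-\frac1T.$$

*Proof.* We may assume $\varepsilon\ge1/T$, since otherwise the right side is negative. Put $n=\lceil1/(2\varepsilon)\rceil\le T$. Let $y_1,\dots,y_n$ be the actions that the algorithm takes when all rewards are zero. They are independent of $f$.

Given $f$ and the algorithm's internal randomness, these are the actual first $n$ actions with probability at least $1-(n-1)\varepsilon\ge1/2$. On that event, (2) and concavity show that the regret is at least
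$$c_p\varepsilon\min\Big\{1,\frac1T\sum_{t\le n}\ell_f(y_t)\Big\}\ge\frac{c_p}n\sum_{t\le n}\min\Big\{\varepsilon,\frac{n\varepsilon\,\ell_f(y_t)}T\Big\}\ge\frac{c_p}{2n}\sum_{t\le n}\phi_f(y_t).$$
Taking expectations proves the claim. ∎

### A.5 Concluding the Proof of Theorem 5.1

For (a), take any $y\in(0,1)$ with $y\ge J_T$, and set $\delta=y$ and $\eta=1/22$. If $f^\star\le y$, the regret is at most $y$. Otherwise $ML\le C\log^C(2/y)$. By (5),
$$\mathfrak R_{T,p}\le CA_T+\widetilde O(y)\qquad\text{for every positive }y\ge J_T,\tag{6}$$
where the case $y\ge1$ is trivial.

For (b), fix $f$ and compose it with a Haar-random group element. At every $x$, the expected blind cost is $J_T(f)$. Apply Lemma A.3 and take the supremum over $f$. ∎

## B Proof of the Expected Nash Regret Bounds

### B.1 Useful Facts about Kernels

**(K1)** Let $\|f\|\le1$, and let $f_s$ be obtained by restricting its Fourier integral to $|\xi|\le R(s)$. By Cauchy–Schwarz, on all of $\mathbb R^d$,
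$$|f|\le1,\qquad|f-f_s|\le e^{-s},\qquad|\partial_v^mf_s|\le(|v|R(s))^m.$$
Assumption 3.1 gives $R(s)\le Ce^{2s/\alpha}$. Optimizing over $s$ shows that the unit ball is uniformly Hölder continuous.

**(K2)** If $r<R(s)$, then $S(r)\ge e^{-Cs}$. Indeed, for every $y\ge1$,
$$e^{-2s}<\int_{|\xi|>r}S(|\xi|)\,d\xi\le CS(r)y^d+Cy^{-\alpha},$$
and we may take $y$ to be a large constant multiple of $e^{2s/\alpha}$.

**(K3)** Let $\chi$ be the characteristic function of a smooth symmetric probability density supported in a small ball of radius at most $R(1)/4$. Choose the ball small enough that $1/2\le\chi\le1$ on $[-1,1]^d$. By (K2), $P\chi\in\mathcal H$ for every real polynomial $P$.

**(K4)** Let $x^\star$ maximize $f$ on $\mathcal X$. A *ray* of $f$ is a function $g(z)=f(x^\star+zv)$, $z\in\mathbb R$, with $x^\star+v\in\mathcal X$. Thus $|v|\le\sqrt d$. In polar coordinates around $x^\star$, the relative radius of a uniform point of $\mathcal X$ has density $d\cdot z^{d-1}\le d$. Consequently,
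$$\mathrm{vol}\{f\le y\}\le d\,\sup_{\text{rays }g}\big|\{z\in[0,1]:|g(z)|\le y\}\big|.$$

The next lemma randomizes the usual construction of norming meshes (see Calvi and Levenberg, 2008).

**Lemma B.1.** For $0<\varepsilon\le1$, let $s=\lceil\log(12/\varepsilon)\rceil$. There is a design of size at most $\bar N(\varepsilon)=C(sB(s))^d$ for which (1) holds for all $f,g$ in the unit ball of $\mathcal H$.

*Proof.* Split $\mathcal X$ into cubical blocks of side $1/K$, where $K=\lceil4\sqrt dB(s)/s\rceil$. Split each block into cells of side $1/(4ds^2K)$. Draw a uniform point from each cell, and list the points in uniformly random order.

Let $h=f-g$. On a block, let $P$ be the Taylor polynomial of $f_s-g_s$ of degree $s-1$ at the center. By (K1),
$$|h-P|\le2e^{-s}+2\Big(\frac{e\sqrt dB(s)}{2Ks}\Big)^s\le4e^{-s}.$$
The Markov brothers' inequality bounds each partial derivative of $P$ by $2s^2K\sup|P|$ on the block. So $P$ varies by at most $\frac12\sup|P|$ within a cell, and $\sup|P|$ is at most twice its maximum over the block's design points. Therefore $\|h\|_\infty\le2\max_Z|h|+12e^{-s}$. ∎

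**Lemma B.2.** There is an algorithm $\mathcal B$ whose average regret on any compact $G$ is, with probability at least $1-\delta$, at most
$$C\log^C(T/\delta)\inf_{0<\varepsilon\le1}\Big(\sqrt{\bar N(\varepsilon)/T}+\varepsilon\Big).$$

*Proof.* By Hölder continuity, $G$ has a subset of $T^{O(1)}$ points whose best value is within $1/T$ of $\max_Gf$. Run the algorithm of Fact G.2 on this subset.

We bound $\gamma_T$ by a finite-rank splitting, as in Vakili et al. (2021). Fix a realization $Z$ of the design in Lemma B.1, and let $V=\mathrm{span}\{k(x,\cdot):x\in Z\}$. A unit vector orthogonal to $V$ vanishes on $Z$, so it is bounded by $\varepsilon$ on $\mathcal X$. Hence $k(x,\cdot)$ is within $\varepsilon$ of $V$ for every $x\in\mathcal X$.

Every $T$-point Gram matrix is thus the sum of two positive semidefinite matrices. One has rank at most $\bar N(\varepsilon)$ and trace at most $T$, and the other has trace at most $T\varepsilon^2$. It follows that $2\gamma_T\le\bar N(\varepsilon)\log(1+4T)+4T\varepsilon^2$. ∎

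For a doubling kernel, $B(s)\le Cs^C$. Then $\bar N(\varepsilon)\le C\log^C(2/\varepsilon)$, and (6) holds with $A_T=\widetilde O(T^{-1/2})$.

### B.2 Spreading Small Values

Write $w(s)=s/(\sqrt dB(s))\le1$.

**Lemma B.3.** Let $g$ be a ray, let $\lambda\ge2$ and $s\ge4\lambda$, and let $I\subset\mathbb R$ be an interval with $0<|I|\le e^{-10\lambda}w(s)$. If $|g|\le e^{-s}$ on a subset of $I$ of measure at least $4e^{-\lambda}|I|$, then $|g|\le e^{-s/2}$ on $I$.

*Proof.* Put $m=\lfloor s/(4\lambda)\rfloor\ge s/(8\lambda)$. Expand $f_s$ along the ray to degree $m-1$ at the midpoint of $I$, and call the result $P$. The remainder is at most
$$\Big(\frac{e|I|\sqrt dB(s)}{2m}\Big)^m\le(4e\lambda e^{-10\lambda})^m\le e^{-8\lambda m}\le e^{-s}.$$
So $|g-P|\le2e^{-s}$ on $I$, and $|P|\le3e^{-s}$ on the given subset. The Remez inequality now gives $|g|\le5e^{\lambda(m-1)-s}\le e^{\lambda m-s}\le e^{-3s/4}$ on $I$. ∎

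**Lemma B.4.** For a doubling kernel there are constants $\kappa_2,\lambda_*$ with the following property. Suppose $a\ge1$, $f^\star\ge e^{-a}$ and $D=D_{\kappa_2}(a)<\infty$. Then
$$\mathrm{vol}\{f\le e^{-2\lambda^8D}\}\le4de^{-\lambda}\qquad\text{for all }\lambda\ge\lambda_*.$$
In particular, $\int\log(1/f)\,d\mathrm{vol}\le CD$.

*Proof.* Define the constants
$$\lambda_*=\log(8C_0),\quad b=4(\lambda_*+1),\quad c_1=4e^{-11(\lambda_*+1)},\quad\kappa_2=\log(4b)+2\sqrt d/c_1,$$
and the sequences
$$j_0=\lceil11\log\lambda\rceil,\qquad s_j=2^{j_0-j}D,\qquad\lambda_j=\lambda_*+(10/11)^j(\lambda-\lambda_*).$$
Then $s_0\le2\lambda^8D$, and $\lambda_j\le\lambda_*+1$ for $j\ge j_0$.

Let $j_1$ be the last index with $s_j\ge ba$. Since $B(s)\ge s$, we have $D\ge e^{\kappa_2}a$, so $j_1\ge j_0$. The ratio $s_j/\lambda_j$ decreases with $j$ and is at least $4$ at $j_1$. Hence $s_j\ge4\lambda_j$ for all $j\le j_1$. Doubling and the identity $11\lambda_{j+1}=10\lambda_j+\lambda_*$ give
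$$\tfrac12e^{-10\lambda_j}w(s_j)\ge4e^{-11\lambda_{j+1}}w(s_{j+1})\qquad(j<j_1).\tag{7}$$

By (K4), it suffices to rule out a ray $g$ with $|g|\le e^{-s_0}$ on a subset of $[0,1]$ of measure at least $4e^{-\lambda}$. Suppose one exists.

*Starting interval.* Cut $[0,1]$ into equal intervals with length between $\frac12e^{-10\lambda}w(s_0)$ and $e^{-10\lambda}w(s_0)$. Lemma B.3 applies to at least one of them. Call its midpoint $z_0$. For $j\ge1$, let $h_j$ be the length of the largest interval centered at $z_0$ on which $|g|\le e^{-s_j}$. For $1\le j\le j_1$ we have $g(0)\ge e^{-a}>e^{-s_j}$, so $h_j<2$.

*Reaching the natural length.* We claim that
$$h_j\ge4e^{-11\lambda_j}w(s_j)\qquad(1\le j\le j_1).$$
For $j=1$, this follows from (7). If it holds at $j<j_1$, apply Lemma B.3 with parameters $(\lambda_j,s_j)$ to the interval of length $e^{-10\lambda_j}w(s_j)$ centered at $z_0$. Then (7) gives the claim at $j+1$.

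*Crossing the domain.* For $j_0\le j<j_1$, the claim gives $h_j\ge c_1w(s_j)$. Center an interval of length $c_1w(s_j)$ at each endpoint of the current interval. On at least half of each, $|g|\le e^{-s_j}$. Since $c_1\le8^{-10}$, Lemma B.3 applies with parameters $(\log8,s_j)$, and yields $h_{j+1}\ge h_j+c_1w(s_j)$.

Sum these inequalities. Using $2s_{j_1}<4ba$ and $B(s)\ge s$, we obtain
$$h_{j_1}\ge\frac{c_1}{\sqrt d}\int_{2s_{j_1}}^{2D}\frac{ds}{B(s)}\ge\frac{c_1}{\sqrt d}\big(\kappa_2-\log(4b)\big)=2.$$
This contradicts $h_{j_1}<2$. The last assertion follows by integrating the tail bound. ∎

### B.3 Hard Instances

The following construction truncates the classical convolution of uniform densities (see Ingham, 1934).

**Lemma B.5.** For a doubling kernel there are constants $\kappa_1,C_1>0$ with the following property. Suppose $a\ge1$, $C_1a<D<\infty$ and $\int_a^Dds/B(s)\le\kappa_1$. Then some $g\in\mathcal H$ satisfies:

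- $\|g\|\le Ce^a$ and $g(0)\ge1$;
- $g\ge0$ on $[-1,1]^d$;
- $g\le e^{-D/4}$ on $[-1,1]^d\setminus[-\frac14,\frac14]^d$.

*Proof.* By (K1) and (K2), there is a constant $b\ge1$ such that, for all integers $n\ge1$,
$$R(n)^d\le e^{bn},\qquad\int_{|\xi|<R(n+1)}\frac{d\xi}{S(|\xi|)}\le e^{bn}.$$
Put $n_0=\lceil a/(2b)\rceil$ and $n_1=\lfloor D\rfloor$. For large $C_1$, we have $D\ge\max\{2a,4n_0\}$ and $n_1-n_0\ge d+1$.

By doubling, $a/B(n_0)\le Ca/B(2a)\le C\kappa_1$. Hence $\int_{n_0}^Dds/B(s)\le C\kappa_1$. For $s\in[n_0,D]$, one of $[s/2,s]$ and $[s,2s]$ lies inside $[n_0,D]$, so $s/B(s)\le C\kappa_1$. For small $\kappa_1$, this forces $B=R$ on $[n_0,D]$.

For $n_0<n\le n_1$, let $\omega_n=e^{2b}\sqrt d/R(n)$. For small $\kappa_1$ we have $\sum_n\omega_n\le1/4$. Let $\psi$ be the convolution of the uniform densities on the cubes $[-\omega_n,\omega_n]^d$. It is supported in $[-\frac14,\frac14]^d$ and is largest at zero, so $\psi(0)\ge1$. Its characteristic function satisfies
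$$|\widehat\psi(\xi)|\le\prod_{n_0<n\le n_1}\min\{1,e^{-2b}R(n)/|\xi|\}.$$

Let $g_0$ be the Fourier inversion integral of $\psi$ restricted to $|\xi|<R(n_1)$. Summing over the shells $R(n)\le|\xi|<R(n+1)$ gives
$$\|g_0\|^2\le e^{bn_0}+\sum_{n>n_0}e^{bn-4b(n-n_0)}\le2e^{bn_0}\le Ce^a.$$
For large $C_1$, the discarded part satisfies
$$|g_0-\psi|\le e^{-2b(n_1-n_0)}\int_{|\xi|\ge R(n_1)}\Big(\frac{R(n_1)}{|\xi|}\Big)^{d+1}d\xi\le Ce^{a-D}\le e^{-D/2}.$$
Take $g=g_0+2e^{-D/2}\chi$. On $[-1,1]^d$ we have $\psi\le g\le\psi+3e^{-D/2}$, which gives all the claims. ∎

Below, $x^{(1)}$ denotes the first coordinate of $x$.

**Lemma B.6.** Every kernel has $\mathfrak R_{T,p}\ge cT^{-1/2}$.

*Proof.* Put $y=x-(\frac12,\dots,\frac12)$. For $0<\Delta\le1$, let
$$f_\pm(x)=c\,\chi(y)\big(1+16(y^{(1)})^2\pm\Delta y^{(1)}\big).$$
For small $c$, these functions belong to $\mathcal F$ and are bounded away from $0$ and $1$. Their average $f_0$ is even in $y$, and its maximizers have $y^{(1)}\ne0$. Hence $f_\pm^\star\ge f_0^\star+c'\Delta$ for a constant $c'>0$. The average regrets of any action sequence under $f_+$ and $f_-$ therefore sum to at least $2c'\Delta$.

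The KL divergence between the two runs is at most $C\Delta^2T$. Choose $\Delta$ to be a small multiple of $T^{-1/2}$, so that their total variation distance is at most $1/2$. One instance then has average regret at least $c'\Delta$ with probability at least $1/4$. Finally, $W_p$ is at most the arithmetic mean. ∎

### B.4 Concluding the Proof of Theorem 5.2

*Upper bound.* Given $f$, put $a=\max\{1,\log(1/f^\star)\}$. Lemma B.4 gives
$$J_T(f)\le\min\{f^\star,CD_{\kappa_2}(a)/T\}\le C\,\Gamma_T(\kappa_2).$$
Now apply (6).

*Lower bound.* Fix $a\ge1$ and put $D=\min\{D_{\kappa_1}(a),T\}$. By Lemma B.6, it suffices to show that $\mathfrak R_{T,0}\ge c\min\{e^{-a},D/T\}$. If $D\le C_1a$, this minimum is at most $\sqrt{C_1ae^{-a}/T}$, and Lemma B.6 already proves it.

Otherwise take $g$ from Lemma B.5. Rescale $g(x)$ and $g(x-e_1)$ so that both have maximum $ce^{-a}$ on $\mathcal X$. For small $c$, both belong to $\mathcal F$. At every $x$, at least one of them has $\ell_f(x)\ge D/4$. Lemma A.3 gives $\mathfrak R_{T,0}\ge c\min\{e^{-a},D/T\}-1/T$, and Lemma B.6 absorbs the last term. ∎

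**Proof of Corollary 5.3.** In case (a), $D_{\kappa_2}(a)\le Ce^a$ for all $a\ge1$, so $\Gamma_T(\kappa_2)\le CT^{-1/2}$. In case (b), $D_{\kappa_1}(a)\ge e^{e^a}$ for large $a$, and we take $a=\log\log T$.

For (c), a divergent integral makes $D_{\kappa_2}$ finite and nondecreasing, so $\Gamma_T(\kappa_2)\to0$. A convergent integral makes $D_{\kappa_1}(a)$ infinite for some $a$. ∎

## C High Probability Bound: Proof of Theorem 5.4

The bound is trivial if $f^\star<1/T$. Otherwise put $a=\log(eT)$. Since $B(s)\le Cs$, we have $D_{\kappa_2}(a)\le Ca$. By Lemma B.1, $M$ and $L$ are at most $C\log^C(T/(\eta\delta))$.

Apply Lemma B.4 with $\lambda=\max\{\lambda_*,\log(4dM/\delta)\}$. By a union bound, with probability at least $1-\delta$, every design point in (4) has $\phi_f(x)\le C\lambda^8a/T$. Intersect this event with $E$, and use $(1-11\eta)^{-1}\le1+22\eta$. The last assertion follows from Lemma B.2. ∎

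## D Negative Powers: Proof of Theorem 5.5

### D.1 Lower Bounds

Suppose $R(s)\ge cs^{1-\vartheta}$ with $\vartheta\in[0,1]$. Every kernel satisfies this with $\vartheta=1$. For even $m\ge2$, put $\omega=\min\{1,R(m)/(2m)\}\ge cm^{-\vartheta}$. Draw $u$ uniformly from $[0,1]$, and let
$$g_u(x)=\chi(x)\sin^m\big(\omega(x^{(1)}-u)\big).$$
The sine power has frequencies at most $m\omega$, and its coefficients have absolute sum one. The Fourier transform of $g_u$ is therefore supported in $|\xi|\le\frac34R(m)$ and has $L^2$ norm at most $C$. By (K2), $\|g_u\|\le e^{Cm}$.

On $\mathcal X$ we have $g_u\ge0$ and $g_u^\star\ge\frac12(\omega/4)^m$. We can thus rescale the functions $g_u$ to members $f$ of $\mathcal F$ with common maximum
$$\varepsilon=\exp(-\vartheta m\log m-Cm).$$
They satisfy $f(x)/f^\star\le(8|x^{(1)}-u|)^m$.

Put $h=\frac18(1+qT)^{-1/(qm)}$. If $|x^{(1)}-u|\le h$, then $\ell_f(x)\ge T$, so $\phi_f(x)=\varepsilon$. For each fixed $x$, this event has probability at least $h$. Lemma A.3 gives
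$$\mathfrak R_{T,p}\ge\exp\Big(-\vartheta m\log m-\frac Um-Cm\Big)-\frac1T.$$
Choose $m\sim\sqrt{2U/(\vartheta\log U)}$ if $\vartheta>0$, and $m\sim\sqrt U$ if $\vartheta=0$. This proves (a) and the lower bounds in (b) and (c).

### D.2 Upper Bounds

Suppose $R(s)\le Cs^{1-\vartheta}$ with $\vartheta\in[0,1]$. By (6), it suffices to bound $J_T$. Put $Q=\sqrt{2U\log U}$ and $U'=U-Q/q$.

If $f^\star\le e^{-Q}$, then $J_T(f)\le e^{-Q}$. So assume $f^\star=e^{-a}$ with $0\le a\le Q$. Wherever $f>e^{-U'}$, we have $\ell_f/T\le e^{-Q}/q$. Hence
$$J_T(f)\le e^{-Q}/q+e^{-a}\,\mathrm{vol}\{f\le e^{-U'}\}.\tag{8}$$

*Holomorphic extension.* For a ray $g$ and complex $z$, Cauchy–Schwarz and a sum over spectral shells give
$$|g(z)|^2\le\sum_{n\ge0}\exp\big(2\sqrt d\,|\mathrm{Im}\,z|\,R(n+1)-2n\big).$$
So $g$ is holomorphic and bounded by a constant $C_2\ge1$ on a fixed strip $|\mathrm{Im}\,z|<\rho$. If $\vartheta>0$, it is entire, with $\log|g(z)|\le C(1+|z|)^{1/\vartheta}$.

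*Sublevel sets.* We use the classical minimum modulus argument. The map $\zeta=\tanh(\pi z/(4\rho))$ takes the strip onto the unit disc. It is bi-Lipschitz from $[0,1]$ onto an interval $[0,r]$ with $r<1$. Put $r'=(1+r)/2$. Let $\zeta_1,\dots,\zeta_n$ be the zeros of $g$ in $|\zeta|<r'$, with multiplicity, and write
$$g=H(\zeta)\prod_{i=1}^n\frac{r'(\zeta-\zeta_i)}{r'^2-\bar\zeta_i\zeta}.$$
On that disc, $H$ has no zeros, $|H|\le C_2$, and $|H(0)|\ge e^{-a}$. Harnack's inequality applied to $\log(C_2/|H|)$ gives
$$|g|\ge e^{-C(a+1)}\,2^{-n}\prod_{i=1}^n|\zeta-\zeta_i|\qquad\text{for }\zeta\in[0,r].$$
Uniformly in $a\le Q$, we have $U'-C(a+1)=(1-o(1))U$. Pólya's inequality therefore gives
$$\big|\{z\in[0,1]:|g(z)|\le e^{-U'}\}\big|\le C\exp\big(-(1-o(1))U/n\big).\tag{9}$$
If $n=0$, this set is empty for large $T$.

*Counting zeros.* Jensen's formula in the unit disc gives $n\le C(a+1)$. By (K4) and (9), the last term of (8) is at most
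$$C\exp\Big(-a-\frac{cU}{a+1}\Big)\le Ce^{-c\sqrt U}.$$
This proves (c).

If $\vartheta>0$, the same zeros lie in a fixed disc of the $z$-plane. Jensen's formula on $|z|=U^{\vartheta/2}$ gives
$$n\Big(\frac\vartheta2\log U-C\Big)\le a',\qquad\text{where }a'=a+C\sqrt U.$$
By the AM–GM inequality, the last term of (8) is now at most
$$C\exp\Big(C\sqrt U-a'-(1-o(1))\frac{\vartheta U\log U}{2a'}\Big)\le\exp\Big(-(1-o(1))\sqrt{2\vartheta U\log U}\Big).$$
This proves (b). ∎

## E Positivity Floor: Proof of Theorem 5.6

Write
$$\Lambda=\ell(\mu_{\min}),\quad y=\min\{1,\Lambda/T\},\quad\varepsilon_0=T^{-\nu/(2\nu+d)},\quad\Gamma=\varepsilon_0+y^{1/(1+\beta)}.$$
For $0<\varepsilon\le1$, the identity $\ell(\mu_{\min}/\varepsilon)=\varepsilon^q(\Lambda-\ell(\varepsilon))$ gives
$$\varepsilon^q\Lambda-\log(1/\varepsilon)\le\ell(\mu_{\min}/\varepsilon)\le\varepsilon^q\Lambda.\tag{10}$$

**Upper bound.** We may assume $\Gamma<1$, so $y=\Lambda/T$. Lemmas B.1 and B.2 give $\bar N(\varepsilon)\le C\varepsilon^{-d/\nu}\log^d(2/\varepsilon)$ and $A_T=\widetilde O(\varepsilon_0)$. Run RRR with $\delta=\Gamma$ and $\eta=1/22$.

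If $f^\star\le\Gamma$, the regret is at most $\Gamma$. Otherwise (10) gives $J_T(f)\le(f^\star)^qy$. The middle term of (5) is then at most
$$C\log^C(2/\Gamma)\,(f^\star)^{q-d/\nu}y\le C\log^C(2/\Gamma)\,\Gamma^{-\beta}y=\widetilde O(\Gamma).$$

**Lower bound.** We use disjoint bumps, as in Scarlett et al. (2017). The norm of $\mathcal H$ is equivalent to the Sobolev norm of order $\nu+d/2$. Choose $c_0\le1/4$ so that constants in $[0,c_0]$ on $\mathcal X$ have extensions of norm at most $1/2$.

A fixed smooth bump rescaled to height $\varepsilon$ and width $h\le1$ has norm at most $C\varepsilon h^{-\nu}$. So there is $c_2\le1/4$ such that, for every $\varepsilon\le c_2$, the cube splits into $K\asymp\varepsilon^{-d/\nu}$ cells, with $K\ge8$. Each cell supports a nonnegative bump $b_i$ of height $\varepsilon$ and norm at most $1/2$.

*First term.* Take $\varepsilon=c\varepsilon_0$. Under the constant instance $c_0$, some cell $i$ receives at most $T/K$ pulls in expectation. The KL divergence from this run to the run on $c_0+b_i$ is at most $C\varepsilon^2T/K$, which is at most $1/8$ for small $c$. By Pinsker's inequality, the latter run pulls cell $i$ at most $T/2$ times in expectation. Thus $\mathfrak R_{T,p}\ge c\varepsilon_0$. In particular, we may assume below that $T$ is large.

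*Second term.* Let $\varepsilon_0\le\varepsilon\le c_2$, and put $n=\lfloor K/(8\varepsilon)\rfloor$. Then $n\le C\varepsilon_0T\le T$. Under the constant instance $\mu_{\min}$, some cell $i$ receives at most $n/K$ of the first $n$ pulls in expectation. It receives more than $n/2$ of them with probability at most $1/4$.

Couple this run with the run on $\mu_{\min}+b_i$, using common uniform variables to generate the rewards. The runs separate within $n$ rounds with probability at most $\varepsilon n/K\le1/8$. So with probability at least $1/2$, the second run makes at least $n/2$ pulls of mean $\mu_{\min}$.

Apply (2) and (10). Since $\varepsilon^{-d/\nu}\log(1/\varepsilon)/T\le\varepsilon_0^2\log(1/\varepsilon_0)\le\varepsilon_0$, we obtain
$$\mathfrak R_{T,p}\ge c\big(\min\{\varepsilon,\varepsilon^{q-d/\nu}y\}-\varepsilon_0\big).$$
If $q>d/\nu$, take $\varepsilon=c_2$. Otherwise take $\varepsilon=c_2y^{1/(1+\beta)}$, unless this is below $\varepsilon_0$, in which case the first term suffices. Combining the two bounds gives $\mathfrak R_{T,p}\ge c\Gamma$. ∎

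## F Ensemble Regret: Proof of Proposition 5.7

Take $\eta=1/22$ and $\delta=1/T$. We may assume $f^\star\ge1/T$. Put $n=N(f^\star/2)\le C\log^CT$. Applying (1) with $g=0$ and taking expectations gives $\int f\,d\mathrm{vol}\ge f^\star/(4n)$.

Stage lengths are deterministic, and whether a stage occurs depends only on earlier stages. So, given that round $t$ is in Phase 1, $x_t$ has law $\mathrm{vol}$. In Phase 2, $f(x_t)\ge f^\star/2$ on $E$. Hence $\mathbb Ef(x_t)\ge f^\star/(8n)$ for every $t$.

Apply (2) and (3) to the deterministic sequence $\mathbb Ef(x_t)$. Its regret is at most $(8n)^{1+q}$ times the expected average regret of RRR. On $E$, Phase 1 lasts at most $CML/f^\star$ rounds. That average regret is therefore at most $A_T+CML/T+\delta=\widetilde O(T^{-1/2})$. ∎

## G Auxiliary Results

**Fact G.1 (Polynomial inequalities; Borwein and Erdélyi, 1995; Pólya, 1928).** Let $I$ be a bounded interval.

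- *Remez.* If $P$ is real of degree at most $n$ and $I'\subseteq I$ has positive measure, then $\sup_I|P|\le(4|I|/|I'|)^n\sup_{I'}|P|$.
- *Markov brothers.* For the same $P$, $\sup_I|P'|\le2n^2|I|^{-1}\sup_I|P|$.
- *Pólya.* If $P$ is complex and monic of degree $n\ge1$, then $|\{z\in\mathbb R:|P(z)|\le y\}|\le4y^{1/n}$.

**Fact G.2 (Li and Scarlett, 2022, Theorem 1).** Let $\gamma_T$ be the maximum of $\frac12\log\det(I+4\mathbf K)$ over Gram matrices $\mathbf K$ of $T$ points of $\mathcal X$. Suppose $\|f\|\le1$ and the noise is $\frac12$-sub-Gaussian. On a finite set $G\subseteq\mathcal X$, with probability at least $1-\delta$, Batched Pure Exploration has cumulative regret at most
$$C\log^C(T)\sqrt{T\gamma_T\log(2|G|/\delta)}.$$
The theorem is stated there for identically distributed noise. Noise enters its proof only through a tail bound for fixed linear combinations of the independent observations in one batch. Hoeffding's inequality gives the same bound for independent rewards in $[0,1]$.
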